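\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\d{\mathrm{d}}
\def\i{\mathrm{i}}
\def\T{\mathrm{T}}
\def\Re{\operatorname{Re}}
\def\br{\mathbf{r}}
\def\bv{\mathbf{v}}
\def\bJ{\mathbf{J}}
\def\X{\mathbf{X}}
\def\bx{\boldsymbol{\xi}}
\def\op{\mathrm{op}}

\begin{document}

\title{Mean-field chaos with a single fixed point in deep-Hebbian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks that store a sequence through a wide, temporally asymmetric Hebbian window have an anisotropic connectivity spectrum. It has been open whether their chaos starts where this spectrum destabilizes the silent state. We answer this question for $\tanh$ networks with extensively many binary or Gaussian patterns and no concurrent Hebbian term. The initial state is random, and the limit of large size is taken before that of long time. For every window, the mean-field Lyapunov exponent is positive once the right edge of the spectrum exceeds one. For flat windows of either sign and for non-negative windows, the activity dies out below this point, its time average grows continuously above it, and the replay of a weak cue fades most slowly exactly there. For sufficiently deep anti-Hebbian windows, at any load, the network can be chaotic while having, with high probability, only one fixed point. Mean-field chaos therefore does not require a proliferation of equilibria. The proofs do not assume a steady state.
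\end{abstract}

\maketitle

\section{Introduction}
A recurrent network can store a sequence of activity patterns if its synapses link each pattern to the next~\cite{SK,DCS,GPB}. Jiang, Chen, Hou and Huang~\cite{JCHH} let this link extend over $d$ successive patterns, and computed the spectrum of the resulting deep-Hebbian coupling matrix. The right edge of the spectrum tells when the silent state loses stability. What happens next was left open. Their simulations show fixed points and limit cycles between this instability and the onset of chaos, and they asked whether the gap closes in large networks and whether chaos emerges continuously. They also proposed that the edge of chaos benefits sequence retrieval, and raised the problem of counting the fixed points.

The last problem bears on the origin of chaos in large networks. For independent Gaussian couplings, chaos begins at the instability of the silent state~\cite{SCS}. Wainrib and Touboul~\cite{WT} found that the mean number of fixed points becomes exponentially large at the same point, and proposed this topological complexity as the mechanism of the transition. Later studies compared the equilibria with the attractor~\cite{Stub,FPRU}, and in a solvable model the two have different statistics~\cite{FPRU}. In all these models, however, chaos comes with exponentially many equilibria.

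In this work, we treat the deep-Hebbian network without the concurrent Hebbian term, the setting in which Ref.~\cite{JCHH} simulated chaos. We start it from a random state and take the large-size limit first. We prove that for every window, of any depth and signs, the network is chaotic beyond the spectral edge (Theorem~\ref{th:chaos}). For the flat windows of Ref.~\cite{JCHH} and for all non-negative windows, the transition is continuous and occurs exactly at the edge (Theorem~\ref{th:silent}). For the same windows, the edge is the unique coupling strength at which the replay of a weak cue fades most slowly (Theorem~\ref{th:replay}). Finally, sufficiently deep anti-Hebbian networks are chaotic although the origin is their only fixed point (Theorem~\ref{th:fixed}). Topological and dynamical complexity thus separate within the standard rate equation, through the structure of the couplings alone.

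Several ingredients have precedents. The retarded self-interaction of a sequence network was found to vanish in Ref.~\cite{DCS}, and a path-integral theory for more general couplings between patterns is given in Ref.~\cite{AD}. Overlap equations governed by a mean gain appear in Ref.~\cite{GPB}. For independent couplings, a memory lifetime that peaks at the edge of chaos was predicted in Ref.~\cite{TA}, and chaos with an oscillatory onset was predicted for neurons with adaptation~\cite{MGS}. The mean-field limit for independent couplings is known rigorously~\cite{CT}, while asymptotic Lyapunov exponents are usually computed around an assumed stationary solution~\cite{SCS,Clark,WD}. Here no such solution is known, and the memory kernel can oscillate. We overcome both obstacles with two Hardy-space inequalities, which reduce the question of chaos to the pinning of a random walk.

\section{Model}
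We consider $N$ neurons whose synaptic currents obey
\begin{equation}
\frac{\d\br}{\d t}=-\br+\bJ\Phi(\br),\qquad
J_{ij}=\frac1N\sum_{\mu=1}^P\sum_{k=1}^d\gamma_k\,\xi_i^{\mu+k}\xi_j^{\mu},
\label{eq:dyn}
\end{equation}
where $\Phi=\tanh$ and pattern indices are taken modulo $P$. The $\xi_i^\mu$ are independent, and either all uniform on $\{\pm1\}$ or all standard Gaussian. The load $P/N$ tends to $\alpha\in(0,\infty)$. The window $(\gamma_1,\dots,\gamma_d)$ is a fixed nonzero real vector. We call it \emph{flat} if all $\gamma_k$ equal one number $\gamma$, which may be negative (anti-Hebbian). Flat windows give the model of Ref.~\cite{JCHH} with $c=0$. In matrix form, $\bJ=\bx^\T\X\bx/N$, where $\bx$ is the $P\times N$ pattern matrix, $\X=\sum_k\gamma_k\mathbf S^k$, and $\mathbf S$ is the cyclic shift.

The eigenvalues of $\X$ lie on the curve $\Lambda(\theta)=\sum_k\gamma_ke^{\i k\theta}$. Since $\Lambda$ has mean zero, both $\Lambda_+=\max\Re\Lambda$ and $\Lambda_-=-\min\Re\Lambda$ are positive. Let $\nu$ be the image under $\Lambda$ of the measure $\alpha|\Lambda|^2\d\theta/2\pi$, and define
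\begin{equation}
f(w)=\int\frac{\d\nu(\lambda)}{|w-\lambda|^2},\qquad E=\max\{\Re w:\ f(w)\ge1\}.
\label{eq:edge}
\end{equation}
The function $f$ diverges at a rightmost point of the curve and vanishes at infinity, so $\Lambda_+<E<\infty$. Outside the curve, $\int\Lambda/(w-\Lambda)\,\d\theta=0$. Hence the boundary equations of Ref.~\cite{JCHH}, with the Green's function $1/w$, reduce there to $f(w)=1$, and $E$ is the right edge of their spectrum. For $d=1$ it equals $|\gamma|\sqrt{1+\alpha}$. Our proofs use only the definition~\eqref{eq:edge}.

The initial currents are independent $\mathcal N(0,q_0)$ variables with $q_0>0$, independent of the patterns. We also follow a second solution $\tilde\br$ of the same network, whose Gaussian initial state has the same law and correlation $p\in(0,1)$ with $\br(0)$. Let $\mathbf U(t)=\partial\br(t)/\partial\br(0)$, and let $\bv(t)=\mathbf U(t)\bv(0)$ with $\bv(0)$ an independent standard Gaussian vector. The quantities of interest are the following limits in probability as $N\to\infty$:
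\begin{gather}
\Delta(t,t')=\lim\frac{\br(t)\cdot\br(t')}N,\qquad
\Delta_p(t,t')=\lim\frac{\br(t)\cdot\tilde\br(t')}N,\qquad
\chi(t,t')=\lim\frac{\bv(t)\cdot\bv(t')}N,\\
a(t)=\lim\frac1N\sum_i\Phi(r_i(t))^2,\qquad
M_k(t)=\lim\frac1{NP}\sum_\mu\bx^{\mu+k}\cdot\Phi'(\br(t))\mathbf U(t)\bx^\mu .
\end{gather}
Here $\Phi'(\br)$ is a diagonal matrix and $k\ge0$. We call $a(t)$ the activity. The number $M_k(t)$ describes the replay of a weak cue. It is the linear response of the overlap $\bx^{\mu+k}\cdot\Phi(\br(t))/N$ to an initial kick along $\bx^\mu$, averaged over $\mu$. The mean-field Lyapunov exponent and the forgetting rate are
\begin{equation}
\ell_1=\limsup_{t\to\infty}\frac{\ln\chi(t,t)}{2t},\qquad
\Gamma=-\limsup_{t\to\infty}\frac1{2t}\ln\sum_{k\ge0}M_k(t)^2 .
\end{equation}
By chaos we mean $\ell_1>0$.

Below, $\langle\cdot\rangle$ denotes expectation, $|\cdot|$ the Euclidean norm, and $\|\cdot\|=|\cdot|/\sqrt N$. The letter $C$ stands for positive constants that do not depend on $N$ or on time. With probability $1-O(e^{-N/C})$ we have $\|\bx/\sqrt N\|_\op\le C_0$, where $C_0\ge1$ depends only on an upper bound for $\alpha$~\cite{Ver}.

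\section{Mean-field recurrent dynamics}
In this section, we first state the equations of the large network. We then show that the activity and its perturbations solve the same linear equation with different potentials, and we bound the growth of its solutions.

\subsection{Equations for the covariances}
Define the real kernel $W(u,u')=\int e^{\lambda u+\bar\lambda u'}\d\nu(\lambda)$.

\begin{proposition}\label{pr:mf}
The limits above exist. Let $r,\tilde r$ be centered, jointly Gaussian processes, each with covariance $\Delta$ and with cross-covariance $\Delta_p$. Put $b(t)=\langle\Phi'(r(t))\rangle$ and $B(t)=\int_0^tb$. Then $a=1-b$, and
\begin{equation}
e^{t+t'}F(t,t')=F(0,0)+\int_0^t\!\!\int_0^{t'}W\big(B(t)-B(s),B(t')-B(s')\big)\,e^{s+s'}Q(s,s')\,\d s'\d s
\label{eq:mf}
\end{equation}
holds for each of the pairs
\begin{equation*}
\begin{aligned}
F&=\Delta, & Q&=\langle\Phi(r(s))\Phi(r(s'))\rangle,\\
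F&=\Delta_p, & Q&=\langle\Phi(r(s))\Phi(\tilde r(s'))\rangle,\\
F&=\chi, & Q&=\langle\Phi'(r(s))\Phi'(r(s'))\rangle\,\chi(s,s').
\end{aligned}
\end{equation*}
Moreover,
\begin{equation}
\sum_{k\ge0}M_k(t)e^{\i k\theta}=b(t)\,e^{-t+B(t)\Lambda(\theta)}.
\label{eq:M}
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:mf}. Write $q(t)=\Delta(t,t)$. Since $|\Phi|\le1$, both $\|\br\|$ and $\|\dot\br\|$ are bounded uniformly in time. Hence $\Delta$ is bounded and Lipschitz, and $b_{\min}\le b\le1$ for some $b_{\min}>0$. We also have $a\le q$, and $q>0$ because $\|\dot\br\|\le C\|\br\|$.

We write $F\preceq F'$ if the kernel $F'-F$ is positive semidefinite. For fixed patterns, any combination $\sum_jc_jr_i(t_j)$ is an odd function of the Gaussian vector $\br(0)$. By its Hermite expansion, its covariance with the second copy lies between $0$ and $p$ times its variance. The bound $\|\br(t)\|\le\|\br(0)\|+C$ gives uniform integrability, so
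\begin{equation}
0\preceq\Delta_p\preceq p\Delta .
\label{eq:order}
\end{equation}

\subsection{Reduction to one linear equation}
Let $\beta_k(t)=\langle\Phi^{(2k+1)}(r(t))\rangle/b(t)$. Mehler's formula gives
\begin{subequations}\label{eq:AV}
\begin{align}
\langle\Phi(r(t))\Phi(r(t'))\rangle&=b(t)b(t')\,(1+A)\Delta, & A&=\sum_{k\ge1}\frac{\beta_k(t)\beta_k(t')}{(2k+1)!}\Delta^{2k},\\
\langle\Phi'(r(t))\Phi'(r(t'))\rangle&=b(t)b(t')\,(1+V), & V&=\sum_{k\ge1}\frac{\beta_k(t)\beta_k(t')}{(2k)!}\Delta^{2k}.
\end{align}
\end{subequations}
Define $A_p$ like $A$, with $\Delta_p$ in place of $\Delta$. Pointwise products of positive semidefinite kernels are positive semidefinite. Comparing coefficients and using Eq.~\eqref{eq:order}, we get
\begin{equation}
0\preceq A_p\preceq p^2A,\qquad A\preceq V/3 .
\label{eq:third}
\end{equation}
Appendix~\ref{app:tanh} proves the pointwise bounds
\begin{equation}
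A\ge\Delta^2/C,\qquad b(t)A(t,t)\le a(t)/6,\qquad b(t)V(t,t)\le a(t).
\label{eq:tanh}
\end{equation}

We now use $u=B(t)$ as the time variable, and regard $A$, $A_p$ and $V$ as continuous kernels in $(u,u')$. This change of time is bi-Lipschitz. Let $*$ denote convolution in both variables on $[0,\infty)^2$. For a continuous kernel $Y\succeq0$, let $K_Y$ be the unique continuous solution of the Volterra equation
\begin{equation}
K_Y=1+W*[(1+Y)K_Y].
\end{equation}
Since $\d u=b\,\d t$, Eq.~\eqref{eq:mf} becomes
\begin{equation}
e^{t+t'}\Delta=q_0K_A,\qquad e^{t+t'}\Delta_p=pq_0K_{A_p},\qquad e^{t+t'}\chi=K_V,
\label{eq:K}
\end{equation}
with the right-hand sides evaluated at $(B(t),B(t'))$.

Put $R=\sum_{n\ge1}W^{*n}$. Then $K_0=1+R*1$ and
\begin{equation}
K_Y=K_0+R*(YK_Y)=K_0+R*(YK_0)+R*\big(Y\,[R*(YK_0)]\big)+\cdots .
\label{eq:series}
\end{equation}
Convolution also preserves positive semidefiniteness. Indeed, if two kernels are the Gram kernels of $x(u)$ and $y(u)$, their convolution is the Gram kernel of $\int_0^ux(u-s)\otimes y(s)\d s$. Therefore $Y\preceq Y'$ implies $K_Y\preceq K_{Y'}$. In addition, $K_{\epsilon Y}(u,u)$ is a power series in $\epsilon$ with non-negative coefficients. H\"older's inequality yields
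\begin{equation}
K_{\epsilon^\vartheta Y}(u,u)\le K_{\epsilon Y}(u,u)^{\vartheta}\,K_Y(u,u)^{1-\vartheta},\qquad 0<\epsilon,\vartheta<1 .
\label{eq:holder}
\end{equation}

\subsection{Growth bounds}
The spectral edge enters through two lemmas, proved in Appendix~\ref{app:growth}. They hold for every window. Put $H=E+\Lambda_-$.

\begin{lemma}\label{le:up}
For every continuous $Y\succeq0$,
\begin{equation*}
K_Y(u,u)\le\frac HE\exp\Big(2Eu+2H\int_0^uY(s,s)\,\d s\Big).
\end{equation*}
\end{lemma}

\begin{lemma}\label{le:low}
Let $Y\succeq0$ be continuous and pointwise non-negative. Then
\begin{equation*}
\liminf_{u\to\infty}\frac{\ln K_Y(u,u)}{2u}\ge E .
\end{equation*}
The inequality is strict if, for some $\delta,y_0>0$, the integers $m$ for which $Y\ge y_0$ on $[m\delta,(m+1)\delta]^2$ have positive lower density.
\end{lemma}

Lemma~\ref{le:low} is the main step. It replaces the bound state of the Schr\"odinger operator in Ref.~\cite{SCS}, and needs neither stationarity of $Y$ nor positivity of $W$.

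\section{Chaos, phase diagram, sequence retrieval and fixed points}
In this section, we derive the long-time behavior from the two lemmas. We begin above the edge.

\begin{theorem}\label{th:chaos}
Let the window and the load be arbitrary, and suppose that $E>1$. Then:
\begin{enumerate}
\item[(i)] $\liminf_{t\to\infty}\frac1t\int_0^ta>1-1/E$;
\item[(ii)] $\ell_1>0$;
\item[(iii)] $\Delta_p(t,t)$ decays exponentially for every $p\in(0,1)$, and $\Delta(t,s)\to0$ as $t\to\infty$ for every fixed $s$.
\end{enumerate}
\end{theorem}

Thus the network stays active and amplifies infinitesimal perturbations. Two copies of it lose all correlation, however close $p$ is to one.

\begin{proof}
Since $q$ is bounded, Eq.~\eqref{eq:K} gives $K_A(B(t),B(t))\le Ce^{2t}$. By Eq.~\eqref{eq:tanh}, Lemma~\ref{le:low} applies to $A$, and so $\limsup B(t)/t\le1/E$. Equivalently, the time average of $a$ has lower limit at least $2\eta:=1-1/E$. Call $t$ active if $a(t)\ge\eta$. As $a\le1$, the active times have lower density at least $\eta$. At each of them, $q\ge\eta$.

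Because $\Delta$ is Lipschitz, there is $\delta>0$ such that $\Delta\ge\eta/2$ on $[m\delta,(m+1)\delta]^2$, in the variable $u$, whenever this interval contains an active time. These $m$ have positive lower density, and $A\ge\eta^2/C$ on their squares. The strict part of Lemma~\ref{le:low} now gives $\sigma>0$ with
\begin{equation}
(E+2\sigma)B(t)\le t+C .
\label{eq:gap}
\end{equation}
This proves (i).

Take $\epsilon\in(0,1/3)$ with $\epsilon H/b_{\min}\le\sigma$, and put $\sigma'=\sigma/(E+2\sigma)$. Since $V(u,u)\le1/b_{\min}$, Lemma~\ref{le:up} and Eq.~\eqref{eq:gap} give
\begin{equation}
e^{-2t}K_{\epsilon V}(B(t),B(t))\le Ce^{-2t+2(E+\sigma)B(t)}\le Ce^{-2\sigma't}.
\label{eq:small}
\end{equation}
Choose $\vartheta$ with $\epsilon^\vartheta=1/3$. By Eqs.~\eqref{eq:third}, \eqref{eq:K} and \eqref{eq:holder},
\begin{equation}
\frac{q(t)}{q_0}\le e^{-2t}K_{V/3}(B(t),B(t))\le\big(Ce^{-2\sigma't}\big)^{\vartheta}\chi(t,t)^{1-\vartheta}.
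\end{equation}
At active times the left side is at least $\eta/q_0$. Hence $\ell_1\ge\sigma'\vartheta/(1-\vartheta)>0$, which is (ii).

For (iii), decrease $\epsilon$ so that $\epsilon<p^2$, and choose $\vartheta$ with $\epsilon^\vartheta=p^2$. Apply Eq.~\eqref{eq:holder} to $Y=A$, and use $A_p\preceq p^2A$, $A\preceq V$ and Eq.~\eqref{eq:small}. This gives $0\le\Delta_p(t,t)\le Ce^{-2\sigma'\vartheta t}q(t)^{1-\vartheta}$. Finally, both $\Delta_p$ and $\Delta-\Delta_p$ are positive semidefinite, so
\begin{equation*}
|\Delta(t,s)|\le C\sqrt{\Delta_p(t,t)}+C\sqrt{q(s)-\Delta_p(s,s)} .
\end{equation*}
The flow is Lipschitz, so $q(s)-\Delta_p(s,s)\le q_0(1-p)e^{Cs}$. Let $t\to\infty$ and then $p\to1$.
\end{proof}

We next show that nothing happens before the edge, even from an initial state of large variance. This depends on the activation function, since other sigmoids can give a discontinuous transition already for independent couplings~\cite{Pazo}.

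\begin{theorem}\label{th:silent}
Let the window be flat, of either sign, or non-negative. If $E<1$, then $q(t)$ decays exponentially and $\ell_1=E-1$. If $E\ge1$, then
\begin{equation*}
1-\frac1E\le\liminf_{t\to\infty}\frac1t\int_0^ta\le\limsup_{t\to\infty}\frac1t\int_0^ta\le21\Big(1-\frac1E\Big),
\qquad 0\le\ell_1\le100\,(E-1).
\end{equation*}
In particular, the network is chaotic if and only if $E>1$.
\end{theorem}

\begin{proof}
We need only the property $\Lambda_-\le\frac{3\pi}2\Lambda_+$. For a non-negative window it follows from $|\Lambda|\le\Lambda(0)$. For a flat window with $\gamma<0$ we have $\Lambda_-=|\gamma|d$, while the choice $\theta=3\pi/(2d+1)$ gives
\begin{equation}
\Lambda_+\ge|\gamma|\Big(\frac12-\frac{\sin(d+\frac12)\theta}{2\sin(\theta/2)}\Big)\ge|\gamma|\Big(\frac12+\frac{2d+1}{3\pi}\Big).
\label{eq:flat}
\end{equation}
Hence $E-H/6\ge(5-3\pi/2)E/6\ge E/21$. Lemma~\ref{le:up} and Eq.~\eqref{eq:tanh}, with $B(t)=t-\int_0^ta$, yield
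\begin{subequations}
\begin{align}
q(t)&\le C\exp\Big(2(E-1)t-\frac{2E}{21}\int_0^ta\Big),\label{eq:qup}\\
\chi(t,t)&\le C\exp\Big(2(E-1)t+2\Lambda_-\int_0^ta\Big).\label{eq:chiup}
\end{align}
\end{subequations}
Since $K_V\succeq K_0$, Lemma~\ref{le:low} also gives $\ell_1\ge E\limsup B(t)/t-1$.

If $E<1$, then $q$ decays exponentially and $a$ is integrable. The two bounds on $\ell_1$ then both equal $E-1$.

Let $E\ge1$, and fix $\eta>0$. Given $t$, let $t_1$ be the last time in $[0,t]$ at which $q\ge\eta$, or $0$ if there is none. Equation~\eqref{eq:qup} at $t_1$ gives $\int_0^{t_1}a\le21(1-1/E)t+C_\eta$, and $a\le q<\eta$ on $(t_1,t]$. Divide by $t$, let $t\to\infty$, and then let $\eta\to0$. This proves the upper bound on the activity. Equation~\eqref{eq:chiup} then gives $\ell_1\le(1+63\pi/2)(E-1)\le100(E-1)$. For $E>1$, the lower bounds follow from Theorem~\ref{th:chaos}. For $E=1$, we have shown that $B(t)/t\to1$, so $\ell_1=0$.
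\end{proof}

Thus, from a random initial state, no interval of fixed points or limit cycles separates silence from chaos in the large network. We now turn to sequence retrieval. Multiplying the window by a positive factor multiplies $E$ and $\Lambda_+$ by the same factor. The ratio $\Lambda_+/E<1$ therefore depends only on the load and on the shape of the window.

\begin{theorem}\label{th:replay}
Fix the load and the shape of a flat or non-negative window, and vary its strength. Then
\begin{equation*}
\Gamma\ge1-\Lambda_+/E>0,
\end{equation*}
and the first inequality is an equality if and only if $E=1$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:M} and Parseval's identity, $\sum_kM_k^2=b^2e^{-2t}\int e^{2B\Re\Lambda}\d\theta/2\pi$. Hence
\begin{equation*}
\Gamma=1-\frac{\Lambda_+}E\,\limsup_{t\to\infty}\frac{EB(t)}t .
\end{equation*}
For $E\le1$, Theorem~\ref{th:silent} gives $B(t)/t\to1$, so the upper limit equals $E$. For $E>1$, it is less than one by Eq.~\eqref{eq:gap}.
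\end{proof}

This confirms, for weak cues, the benefit of the edge of chaos proposed in Ref.~\cite{JCHH}. The optimal lifetime is nevertheless finite. For $d=1$ the smallest forgetting rate is $1-(1+\alpha)^{-1/2}$. In the silent phase $\Gamma=1-\Lambda_+$, which approaches the distance $1-E$ used in Ref.~\cite{JCHH} only as $\alpha\to0$.

We finally count the fixed points. For $\gamma<0$ and $d\ge2$, the curve $\Lambda$ reaches furthest to the right away from the real axis. Chaos is triggered by the rightmost part of the spectrum at any frequency, whereas a fixed point probes only zero frequency. The next result concerns the finite network and its whole phase space.

\begin{theorem}\label{th:fixed}
Let the window be flat, and assume one of the following.
\begin{enumerate}
\item[(a)] The patterns are binary or Gaussian, $\alpha>0$ and $g>0$ are arbitrary, $\gamma=-g/d$, and $d\ge d_0(\alpha,g)$.
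\item[(b)] The patterns are Gaussian, $d\ge2$, $-1<\gamma<0$, and $0<\alpha\le\alpha_0(d,\gamma)$.
\end{enumerate}
Here $d_0$ is sufficiently large and $\alpha_0$ is sufficiently small. Then, with probability $1-O(e^{-N/C})$,
\begin{equation}
|-\br+\bJ\Phi(\br)|\ge|\br|/C\qquad\text{for all }\br\in\mathbb R^N .
\label{eq:speed}
\end{equation}
In particular, the origin is the only fixed point. Nevertheless, all conclusions of Theorem~\ref{th:chaos} hold in case (a) if $g\ge3\pi/2$, and in case (b) if $|\gamma|$ is close enough to one.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:speed} is proved in Appendix~\ref{app:fixed}. By Eq.~\eqref{eq:flat}, $E>\Lambda_+\ge2g/3\pi$ in case (a), and $E>\Lambda_+\ge1.03\,|\gamma|$ in case (b).
\end{proof}

For example, when $d=2$ we have $\Lambda_+=9|\gamma|/8$. Every $\gamma\in(-1,-8/9]$ then gives chaos with one fixed point, for Gaussian patterns at small load. In case (a), $g$ can be as large as we like. The edge $E$ is then arbitrarily far beyond the transition, and by Theorem~\ref{th:chaos}(i) the mean activity is arbitrarily close to saturation. Equation~\eqref{eq:speed} also excludes slow points away from the origin, so this chaos is not organized by approximate equilibria either.

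\section{Conclusion}
In this work, we determined the onset of mean-field chaos in deep-Hebbian networks without the concurrent term. For every window, the network is chaotic beyond the spectral edge. For flat and non-negative windows, the edge is a continuous transition and gives the longest replay of a weak cue. The proof also exposes a mechanism. Saturation lowers the mean gain until the linear part of the dynamics is strictly damped. The surviving activity must then be renewed continually through the nonlinearity, and each renewal amplifies the variance of a perturbation at least three times as much as that of the activity. Fixed points play no part in this argument, and deep anti-Hebbian networks show that their proliferation is not needed.

Several questions remain. A concurrent Hebbian term creates a retarded self-interaction, and the effective neuron is then no longer Gaussian. Our results do not cover initial states with a finite overlap with a pattern, or infinite time at fixed $N$. We have not determined the critical exponent of $\ell_1$, nor whether Theorem~\ref{th:silent} holds for every sign-changing window. It would also be interesting to locate the coupling strength at which nonzero fixed points first appear in anti-Hebbian networks.

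\appendix

\section{Derivation of the mean-field equations}\label{app:mf}
\subsection{A limit theorem for iterations with independent matrices}
We use the master theorem for tensor programs. It is Theorem 2.10 of Ref.~\cite{Yang} for Gaussian matrices, and is extended to non-Gaussian entries in Ref.~\cite{GY}.

Take finitely many independent $n\times n$ matrices with independent centered entries, binary or Gaussian, of variance $\sigma^2/n$. Take also finitely many independent standard Gaussian vectors. Generate finitely many new vectors by two operations: coordinatewise maps that are smooth with all derivatives polynomially bounded, and multiplication by one of the matrices or its transpose. Assign a random variable $Z^x$ to each vector $x$ as follows. The initial vectors receive independent standard Gaussians, coordinatewise maps act directly on the variables, and
\begin{equation}
Z^{Mx}=\hat Z^{Mx}+\sigma^2\sum_yZ^y\Big\langle\frac{\partial Z^x}{\partial\hat Z^{M^\T y}}\Big\rangle ,
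\label{eq:tp}
\end{equation}
where the sum runs over the earlier products $M^\T y$. The hatted variables are centered and jointly Gaussian, with $\langle\hat Z^{Mx}\hat Z^{Mx'}\rangle=\sigma^2\langle Z^xZ^{x'}\rangle$. Families with different $M$, counting $M^\T$ as different, are independent of each other and of the initial variables. The theorem states that the coordinate average of every generated vector $x$ converges in probability to $\langle Z^x\rangle$.

\subsection{Cutting the sequence into blocks}
Put $\Xi=\bx/\sqrt N$, and write
\begin{equation}
\begin{aligned}
\br&=e^{-t}\br(0)+\Xi^\T\mathbf x, & \dot{\mathbf x}&=-\mathbf x+\X\Xi\Phi(\br),\qquad\mathbf x(0)=0,\\
\bv&=e^{-t}\bv_0+\Xi^\T\mathbf y, & \dot{\mathbf y}&=-\mathbf y+\X\Xi\Phi'(\br)\bv .
\end{aligned}
\label{eq:xy}
\end{equation}
For $\chi$, we take $\bv_0$ standard Gaussian and $\mathbf y(0)=0$. For $M_k$, we take $\bv_0=0$ and $\mathbf y(0)=\mathbf h$, an independent standard Gaussian vector in $\mathbb R^P$. In the latter case, $(\mathbf S^k\mathbf h)\cdot\Xi\Phi'(\br)\bv/P$ is a quadratic form in $\mathbf h$. Its conditional mean is the sum that defines $M_k$, and its conditional variance is $O(1/P)$. We work on a fixed time interval, on which constants may now depend, and on the event that $\|\Xi\|_\op$ and the norms $\|\cdot\|$ of the initial vectors are bounded.

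Fix a large integer $L$, and put $L'=\lceil L/\alpha\rceil$ and $n=\lfloor\min(P/L,N/L')\rfloor$. Replace $\Xi$ by the $Ln\times L'n$ corner of $\bx/\sqrt{L'n}$. Replace $\X$ by $n$ diagonal copies of $\X_L=\sum_k\gamma_k\mathbf S_L^k$, where $\mathbf S_L$ is the nilpotent $L\times L$ shift. Pad both matrices with zeros, and call the resulting coupling matrix $\bJ'$. Let $\br',\bv'$ be the Euler scheme for this network with step $1/L$. Group the patterns by their position within a block, and split the neurons into $L'$ groups. In the form~\eqref{eq:xy}, the scheme is then a tensor program with $LL'$ independent matrices and $\sigma^2=1/L'$.

We claim that its error vanishes as $N\to\infty$ and then $L\to\infty$. Let $\psi$ be $\Phi(\br)$ or $\Phi'(\br)\bv$. The rescaling of $\Xi$ changes operator norms by $O(1/L)$. Apart from this, $(\bJ-\bJ')\psi$ is a sum of three terms. Each is a bounded matrix applied to the restriction of $\psi$, $\Xi\psi$ or $\bJ\psi$ to a fixed set of $O(N/L)$ coordinates. The original model is invariant in law under permutations of the neurons and cyclic shifts of the patterns, so each of these vectors has identically distributed coordinates. Thus $\langle\|(\bJ-\bJ')\psi\|^2\rangle=O(1/L)$. Gronwall's inequality gives $\|\br-\br'\|\to0$ in probability, uniformly on the time interval.

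The equation for $\bv-\bv'$ contains one more error term, which is controlled by
\begin{equation*}
\|[\Phi'(\br)-\Phi'(\br')]\bv'\|^2\le\|\br-\br'\|\Big(\frac1N\sum_iv_i'^4\Big)^{1/2}.
\end{equation*}
The last factor has a limit bounded uniformly in $L$, because the limit of $\bv'$ found below is Gaussian with bounded variance. Hence $\|\bv-\bv'\|\to0$ as well. The same estimates allow us to truncate $\mathbf S^k$ and $\Xi$ in the quadratic form for $M_k$.

\subsection{The limiting process}
We apply Eq.~\eqref{eq:tp} step by step. In the limit, $x(t)$ and $y(t)$ are random vectors in $\mathbb R^L$. Suppose that the products $\Xi^\T\mathbf x$ and $\Xi^\T\mathbf y$ have so far had no correction term. Then $r$, $\tilde r$ and $v$ are jointly Gaussian. Reversing the sign of $(\bv_0,\mathbf h)$ shows that $v$ is uncorrelated with $r$, and hence independent of it. Equation~\eqref{eq:tp} gives
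\begin{equation*}
\Xi\Phi(\br)\to z+b\,x,\qquad \Xi\Phi'(\br)\bv\to\hat z+b\,y+\langle\Phi''(r)v\rangle x=\hat z+b\,y .
\end{equation*}
The Gaussian processes $z$ and $\hat z$ each have $L$ independent components, with the covariances $Q$ of Proposition~\ref{pr:mf}. Thus $x$ solves the Euler scheme for $\dot x=-x+\X_L(bx+z)$, and $y$ solves the same scheme with $\hat z$. The correction to the next product $\Xi^\T\mathbf x$ has coefficients $\operatorname{Tr}[\partial x(t)/\partial z(s)]/L'$. This derivative is a polynomial in $\X_L$ without constant term, so its trace is zero. The same holds for $y$ and for the second copy, which closes the induction.

By the error estimate, the limits in Proposition~\ref{pr:mf} exist, and are the locally uniform limits as $L\to\infty$ of their discrete versions. Up to an Euler error that vanishes with $1/L$,
\begin{equation*}
x(t)=\int_0^te^{-(t-s)}e^{[B(t)-B(s)]\X_L}\X_L\,z(s)\,\d s,
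\end{equation*}
and $\Xi^\T\mathbf x$ has covariance $\langle x(t)\cdot x(t')\rangle/L'$. Now $L/L'\to\alpha$ and $L^{-1}\operatorname{Tr}[\X_L^j(\X_L^k)^\T]\to\int\Lambda^j\bar\Lambda^k\d\theta/2\pi$. This gives Eq.~\eqref{eq:mf} for $\Delta$, and likewise for $\Delta_p$ and $\chi$. When $y(0)=h$, the vector $y(t)$ equals $e^{-t+B(t)\X_L}h$ plus a term independent of $h$. The quadratic form therefore tends to $b(t)e^{-t}\lim_LL^{-1}\operatorname{Tr}[(\mathbf S_L^k)^\T e^{B(t)\X_L}]$, which is Eq.~\eqref{eq:M}. Finally, $a=1-b$ because $\Phi^2=1-\Phi'$.

\section{Useful inequalities for the activation function}\label{app:tanh}
Here we regard $b$ as a function of the variance $q$. The density $\Phi'/2$ is a scale mixture of Gaussians~\cite{AM}. Indeed, its characteristic function is
\begin{equation*}
\frac{\pi\omega/2}{\sinh(\pi\omega/2)}=\prod_{n\ge1}\Big(1+\frac{\omega^2}{4n^2}\Big)^{-1}=\langle e^{-\omega^2\tau/2}\rangle,
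\end{equation*}
where $\tau$ is a sum of independent exponential variables with means $1/(2n^2)$. Hence
\begin{equation}
b(q)=\sqrt{2/\pi}\,\big\langle(q+\tau)^{-1/2}\big\rangle,\qquad\langle\tau\rangle=\pi^2/12 .
\label{eq:mix}
\end{equation}
By the heat equation, $\langle\Phi^{(2k+1)}\rangle=2^kb^{(k)}(q)$, which has the sign $(-1)^k$. Every term of $A$ is therefore non-negative. Moreover, $|\beta_1|\ge2|b'(\sup_tq)|>0$, so the first term gives $A\ge\Delta^2/C$. On the diagonal, $V=\langle\Phi'^2\rangle/b^2-1$ and $\langle\Phi'^2\rangle\le b$, so $bV\le1-b$.

It remains to prove $bA\le(1-b)/6$ on the diagonal. We distinguish two ranges.

Suppose that $b\ge1/2$. By Eq.~\eqref{eq:mix}, $b^{-2}$ is a multiple of a power mean of $q+\tau$ of order $-1/2$, and is thus concave in $q$. Its slope at zero is $-\Phi'''(0)=2$, so $-b'\le b^3$. The identity $\Phi'''=4\Phi'-6\Phi'^2$ gives $\langle\Phi'^2\rangle=(2b-b')/3\le(2b+b^3)/3$. Hence $bV\le(1-b)(2-b)/3\le(1-b)/2$, and we conclude from $A\le V/3$.

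Suppose that $b\le1/2$. Since $A=(1-b)/(qb^2)-1$, the claim reads $qb^2(1+5b)-6b(1-b)\ge0$. Jensen's inequality in Eq.~\eqref{eq:mix} gives $qb^2\ge2/\pi-\pi^2b^2/12\ge0.636-0.823\,b^2$. The expression is therefore at least
\begin{equation*}
0.636-2.82\,b+5.177\,b^2-4.115\,b^3 .
\end{equation*}
This cubic is decreasing, because its derivative has negative discriminant, and it equals $0.005875$ at $b=1/2$. This completes the proof of Eq.~\eqref{eq:tanh}.

\section{Details of the growth bounds}\label{app:growth}
For an entire function $G$, put $G_\lambda(z)=[G(z)-G(\lambda)]/(z-\lambda)$. The divided differences of $G$ are defined by $G[\lambda]=G(\lambda)$ and $G[\lambda_1,\dots,\lambda_n]=G_{\lambda_1}[\lambda_2,\dots,\lambda_n]$. The convolution of $e^{\lambda_1u},\dots,e^{\lambda_nu}$ is the divided difference of $z\mapsto e^{uz}$. Consequently, if $\varphi$ is a complex measure with compact support in $[0,\infty)$ and $G(z)=\int e^{uz}\d\varphi(u)$, then
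\begin{equation}
\iint R(u,u')\,\d\varphi(u)\,\d\bar\varphi(u')=\mathcal R(G):=\sum_{n\ge1}\int|G[\lambda_1,\dots,\lambda_n]|^2\,\d\nu^{\otimes n}.
\label{eq:R}
\end{equation}
For a non-negative quadratic form $\mathcal Q$, define
\begin{equation*}
(\mathcal{PQ})(G)=\int\big[|G(\lambda)|^2+\mathcal Q(G_\lambda)\big]\d\nu(\lambda).
\end{equation*}
The map $\mathcal P$ is monotone, and $\mathcal P^m\mathcal Q$ is the sum of the first $m$ terms of $\mathcal R$ and a non-negative remainder. Thus $\mathcal{PQ}\le\mathcal Q$ implies $\mathcal R\le\mathcal Q$. Conversely, $\mathcal{PQ}\ge\mathcal Q$ implies $\mathcal R\ge\mathcal Q$ if the remainder tends to zero.

\subsection{Comparison with a half-plane}
We prove Lemma~\ref{le:up}. Consider entire functions in the Hardy space $H^2$ of the half-plane $\Re z<E$. This class is preserved by $G\mapsto G_\lambda$. Write $z=E+\i\omega$, and put $\mathcal Q(G)=\frac H\pi\int|G(z)|^2\d\omega$. For $\lambda$ in the support of $\nu$, Poisson's formula gives
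\begin{equation*}
\int|G_\lambda(z)|^2\d\omega=\int\frac{|G(z)|^2}{|z-\lambda|^2}\d\omega-\frac{\pi|G(\lambda)|^2}{E-\Re\lambda}.
\end{equation*}
Since $0<E-\Re\lambda\le H$, and $f\le1$ on the line, we obtain
\begin{equation*}
(\mathcal{PQ})(G)\le\frac H\pi\int f|G|^2\d\omega\le\mathcal Q(G).
\end{equation*}
Hence $\mathcal R\le\mathcal Q$.

Let $F\succeq0$ be continuous, with Mercer expansion $\sum_jh_j(s)\bar h_j(s')$ on $[0,u]^2$. Apply this bound to $G(z)=\int_0^ue^{(u-s)z}h_j(s)\d s$, use Plancherel's identity, and sum over $j$. The result is
\begin{equation*}
(R*F)(u,u)\le2H\int_0^ue^{2E(u-s)}F(s,s)\,\d s .
\end{equation*}
With $F=1$, this gives $K_0(u,u)\le(H/E)e^{2Eu}$. With $F=YK_Y$, Eq.~\eqref{eq:series} shows that $k(u)=e^{-2Eu}K_Y(u,u)$ satisfies $k(u)\le H/E+2H\int_0^uY(s,s)k(s)\d s$. Gronwall's inequality completes the proof.

\subsection{Comparison with a tangent disk}
We turn to Lemma~\ref{le:low}. Choose $w_c$ with $\Re w_c=E$ and $f(w_c)=1$. It need not be real. Let $D$ be the disk of radius $\rho$ and center $w_0=w_c-\rho$. We take $\rho$ so small that its closure lies in $\Re z>\Lambda_+$, where $f$ is smooth. At $w_c$, the vertical derivative of $f$ vanishes and the horizontal derivative is strictly negative. On $\partial D$ we have $E-\Re z=|z-w_c|^2/2\rho$. For small $\rho$, Taylor's formula therefore gives
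\begin{equation}
f(z)-1\ge|z-w_c|^2\qquad\text{on }\partial D .
\label{eq:tangent}
\end{equation}

Let $\oint$ denote the average over $\partial D$, and now put $\mathcal Q(G)=\kappa\oint|G|^2$ with $\kappa>0$. Expand $|G-G(\lambda)|^2$, drop its non-negative term $|G(\lambda)|^2$, and complete the square. This gives
\begin{equation*}
|G(\lambda)|^2+\mathcal Q(G_\lambda)\ge\kappa\oint\frac{|G|^2}{|z-\lambda|^2}-\kappa^2\Big|\oint\frac G{|z-\lambda|^2}\Big|^2 .
\end{equation*}
By Poisson's formula, the last average equals $G(\lambda^*)/(|\lambda-w_0|^2-\rho^2)$, where $\lambda^*$ is the reflection of $\lambda$ in $\partial D$. As $\lambda$ ranges over the support of $\nu$, the point $\lambda^*$ stays in a compact subset of the open disk. Cauchy's formula for $(z-w_c)G(z)$ and Eq.~\eqref{eq:tangent} then give
\begin{equation*}
|G(\lambda^*)|^2\le C\oint|z-w_c|^2|G|^2\le C\oint(f-1)|G|^2 .
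\end{equation*}
Integrating over $\lambda$, we find
\begin{equation*}
(\mathcal{PQ})(G)-\mathcal Q(G)\ge(\kappa-C\kappa^2)\oint(f-1)|G|^2\ge0
\end{equation*}
for small $\kappa$. For entire $G$, Cauchy's formula on large circles shows that $G[\lambda_1,\dots,\lambda_m,z]$ decays faster than any exponential in $m$. The remainder thus vanishes, and $\mathcal R\ge\mathcal Q$. By Eq.~\eqref{eq:R}, this says that $R\succeq\kappa R_D$, where
\begin{equation*}
R_D(u,u')=\oint e^{uz+u'\bar z}=e^{uw_0+u'\bar w_0}I(u,u'),\qquad I(u,u')=\sum_{n\ge0}\frac{(\rho^2uu')^n}{(n!)^2}.
\end{equation*}
The quadratic form of $K_0$ is $|G(0)|^2+\mathcal R(G_0)$, and $G(z)=G(0)+zG_0(z)$. After decreasing $\kappa$, we therefore also have $K_0\succeq\kappa R_D$.

Insert both bounds into each term of Eq.~\eqref{eq:series}. The factor $e^{uw_0+u'\bar w_0}$, which carries all the oscillation, passes through every convolution. Hence
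\begin{equation}
K_Y(u,u)\ge\kappa\,e^{2(E-\rho)u}\,\Psi(u,u),\qquad\text{where }\Psi=I+\kappa I*(Y\Psi).
\label{eq:Psi}
\end{equation}

\subsection{Pinning of a random walk}
Since $I=1+\rho^2\,(1*I)$, the equation for $\Psi$ is equivalent to $\Psi=1+1*[(\rho^2+\kappa Y)\Psi]$. Let $s_1<s_2<\cdots$ and $s_1'<s_2'<\cdots$ be independent Poisson processes of rate $\rho$, with counting functions $n(u)$ and $n'(u)$. Iterating the last equation gives
\begin{equation}
e^{-2\rho u}\Psi(u,u)=\Big\langle\mathbf 1_{n(u)=n'(u)}\prod_{j\le n(u)}\big[1+\kappa\rho^{-2}Y(s_j,s_j')\big]\Big\rangle .
\label{eq:pin}
\end{equation}
All factors are at least one. This is a random walk $n-n'$ that collects rewards at the origin. That rewards of positive density pin such a walk is known in a discrete setting~\cite{JRV}. We give a direct proof for our case.

Call the cell $[m\delta,(m+1)\delta]$ good if $Y\ge y_0$ on its square. We keep only the following rewards. If $n=n'$ at the start of a good cell, and each process has exactly one point in it, then these points have the same index and contribute at least $1+\kappa y_0/\rho^2$. Let $Z_m(j)$ be the expected weight of the paths with $n-n'=j$ at time $m\delta$. Its Fourier series satisfies $\hat Z_0=1$ and
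\begin{equation*}
\hat Z_{m+1}(\theta)=e^{-2\rho\delta(1-\cos\theta)}\hat Z_m(\theta)+\zeta\,\mathbf 1_{m\text{ good}}\int_{-\pi}^{\pi}\hat Z_m(\theta')\frac{\d\theta'}{2\pi},
\end{equation*}
with $\zeta=\kappa y_0\delta^2e^{-2\rho\delta}$. In particular, $\hat Z_m\ge0$.

Fix $\epsilon\in(0,\pi)$. At each step, the minimum of $\hat Z_m$ over $|\theta|\le\epsilon$ is multiplied by at least $e^{-\rho\delta\epsilon^2}(1+\mathbf 1_{m\text{ good}}\,\zeta\epsilon/\pi)$. Treat the last, incomplete cell as not good, and let $m(u)$ count the good cells in $[0,u]$. Fourier inversion at $j=0$, with Eqs.~\eqref{eq:Psi} and \eqref{eq:pin}, yields
\begin{equation*}
K_Y(u,u)\ge\frac{\kappa\epsilon}\pi\,e^{(2E-\rho\epsilon^2)u}\Big(1+\frac{\zeta\epsilon}\pi\Big)^{m(u)}.
\end{equation*}
Since $\epsilon$ is arbitrary, the first claim of Lemma~\ref{le:low} follows. If $\liminf m(u)/u>0$, then for small $\epsilon$ the gain of order $\epsilon$ exceeds the loss of order $\epsilon^2$. This proves the second claim.

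\section{Uniqueness of the fixed point}\label{app:fixed}
\subsection{The overlap map on a small subspace}
For $x\in\mathbb R^P$, put $m(x)=\bx\Phi(\bx^\T x)/N$. We work on the event $\|\Xi\|_\op\le C_0$, where $\|\bx^\T x\|\le C_0|x|$ and $|\bx\psi/N|\le C_0\|\psi\|$.

\begin{lemma}\label{le:net}
For each $\epsilon\in(0,1)$ there is $\delta=\delta(\epsilon,C_0)>0$ with the following property. Let $\Pi$ be the orthogonal projection onto a deterministic subspace $\mathcal V$ of dimension at most $\delta N$. For binary patterns, assume also that $\max_\mu|x_\mu|\le\delta|x|$ on $\mathcal V$. Then, with probability $1-O(e^{-N/C})$, every $x\in\mathcal V$ admits $b\in[0,1]$ such that $|\Pi m(x)-bx|\le\epsilon|x|$.
\end{lemma}

\begin{proof}
Write $x=se$ with $|e|=1$, and let $\bx_i$ be the $i$th column of $\bx$. If $s\ge s_1:=C_0/\epsilon$, then $b=0$ works, because $|m(x)|\le C_0$.

Next let $s_0\le s\le s_1$, with $s_0=s_0(\epsilon,C_0)$ chosen below, and take $b=\langle\Phi'(\bx_i\cdot x)\rangle$. For Gaussian patterns, integration by parts gives $\langle m(x)\rangle=bx$. For binary patterns, averaging over $\xi_i^\mu$ and using $|\Phi''|\le1$ gives $|\langle m_\mu(x)\rangle-bx_\mu|\le2x_\mu^2$. In both cases, $|\langle m(x)\rangle-bx|\le2\delta s_1|x|$.

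For unit vectors $e,e'\in\mathcal V$, the quantity $e'\cdot m(se)/s$ is an average of $N$ independent terms bounded by $|\bx_i\cdot e'||\bx_i\cdot e|$. These terms are uniformly subexponential. By Bernstein's inequality~\cite{Ver}, a deviation of $\epsilon/8$ from the mean has probability at most $2e^{-N/C}$. The quantity and its mean are Lipschitz in $(s,e,e')$, so it suffices to control a net of at most $C^{2\delta N+1}$ points. Both constants are independent of $\delta$. For small $\delta$, a union bound proves the claim on this range, with $\epsilon/2$ in place of $\epsilon$.

Finally let $s<s_0$. Then $|\Phi(sz)/s-\Phi(s_0z)/s_0|\le\psi(z):=|z-\Phi(s_0z)/s_0|$. The function $\psi$ is $1$-Lipschitz and is at most $s_0^2|z|^3/3$, so $\langle\psi(\bx_i\cdot e)^2\rangle\le2s_0^4$. Choose $s_0$ with $2s_0^4\le(\epsilon/4C_0)^2$. The same net argument shows that $\|\psi(\bx^\T e)\|\le\epsilon/2C_0$ for all unit $e\in\mathcal V$. Hence $|m(se)/s-m(s_0e)/s_0|\le\epsilon/2$, and the value of $b$ for $s_0e$ works for $se$.
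\end{proof}

\subsection{Lower bound on the speed}
Suppose that, for some $T\ge1$,
\begin{equation}
\|\X\|_\op\le T,\qquad\|(1-b\X)^{-1}\|_\op\le T\quad\text{for all }b\in[0,1].
\label{eq:T}
\end{equation}
Put $C_1=1+2T^2C_0^2$ and $\epsilon=1/(2C_0^2C_1)$. Suppose also that $\Pi$ satisfies the conclusion of Lemma~\ref{le:net}, commutes with $\X$, and obeys $\|\X(1-\Pi)\|_\op\le\epsilon$.

Given $\br$, put $\mathbf F=\br-\bJ\Phi(\br)$, $x=\X\Pi\bx\Phi(\br)/N$ and $\mathcal E=\|\br-\bx^\T x\|$. Then
\begin{equation*}
\mathcal E\le\|\mathbf F\|+C_0^2\epsilon\|\br\|,\qquad|x-\X\Pi m(x)|\le TC_0\mathcal E .
\end{equation*}
Lemma~\ref{le:net} gives $b\in[0,1]$ with $|(1-b\X)x|\le T(C_0\mathcal E+\epsilon|x|)$. As $T^2\epsilon\le1/2$, it follows that $|x|\le2T^2C_0\mathcal E$. Therefore
\begin{equation*}
\|\br\|\le\mathcal E+C_0|x|\le C_1\mathcal E\le C_1\|\mathbf F\|+\|\br\|/2,
\end{equation*}
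which is Eq.~\eqref{eq:speed}. It remains to find $T$ and $\Pi$. Since $\X$ is normal, Eq.~\eqref{eq:T} asks for an upper bound on $|\Lambda|$ and a lower bound on $|1-b\Lambda|$.

\emph{Case (a).} Here $|\Lambda(\theta)|\le\min\{g,\,g/(d|\sin(\theta/2)|)\}$ for $|\theta|\le\pi$. Suppose that $b\Lambda(\theta)\to1$ along a sequence with $d\to\infty$. Then $d\theta$ is bounded, and tends to some $y$ along a subsequence. So $\Lambda(\theta)\to-g\int_0^1e^{\i ys}\d s$, and this limit must be real and at least one. But it is real only for $y\in2\pi\mathbb Z$, where it equals $0$ or $-g$. This contradiction shows that Eq.~\eqref{eq:T} holds for all large $d$, with $T$ depending only on $g$. This fixes $\epsilon$ and $\delta$, independently of $d$.

Let $\mathcal V$ be the real subspace spanned by the Fourier modes with $|\theta|\le\theta_0$. Its dimension is at most $\theta_0P/\pi+1$, and $|x_\mu|\le\sqrt{\dim\mathcal V/P}\,|x|$ on $\mathcal V$. Lemma~\ref{le:net} therefore applies for a small $\theta_0=\theta_0(\alpha,g)$ and large $N$. Finally, $\|\X(1-\Pi)\|_\op\le g/(d\sin(\theta_0/2))\le\epsilon$ once $d$ is large.

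\emph{Case (b).} Here $\Lambda(\theta)=\gamma e^{\i(d+1)\theta/2}\sin(d\theta/2)/\sin(\theta/2)$. Its only real values are $\gamma d$, $0$ and $-\gamma$, all of which are less than one. By compactness, Eq.~\eqref{eq:T} holds with $T=T(d,\gamma)$. We take $\Pi=1$ and a constant $C_0$ valid for all $\alpha\le1$. Lemma~\ref{le:net} applies as soon as $\alpha<\min(\delta,1)$. This completes the proof of Theorem~\ref{th:fixed}.

\end{document}
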